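\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Null}{null}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TCG}{\mathrm{TriCG}}
\newcommand{\TMR}{\mathrm{TriMR}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\A}{\mb{A}}
\newcommand{\D}{\mb{D}}
\newcommand{\G}{\mb{G}}
\newcommand{\I}{\mb{I}}
\newcommand{\J}{\mb{J}}
\newcommand{\K}{\mb{K}}
\newcommand{\X}{\mb{X}}
\newcommand{\z}{\mb{z}}
\newcommand{\zero}{\mb{0}}
\newcommand{\Lam}{\bm{\Lambda}}
\newcommand{\eps}{\bm{\varepsilon}}
\newcommand{\te}{\widetilde{\bm{\varepsilon}}}
\newcommand{\tr}{\widetilde{\mb{r}}}
\newcommand{\ts}{\widetilde{\mb{s}}}
\newcommand{\W}{\mathcal{W}}
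\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A short duality proof of the convergence bounds\\ for TriCG and TriMR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Du and Fan [arXiv:2611.04189] recently bounded the TriCG error norm and the
TriMR residual norm for symmetric quasi-definite linear systems. They proved
a CG-type bound and two refinements on smaller spectral intervals, each by
constructing a suitable trial vector. We give a shorter proof that needs no
trial vector. Either norm is the inner product of the initial error with a
vector orthogonal to the search space, and two uses of this orthogonality
give an estimate that contains all three bounds, for both methods and for
even and odd iterations. The constants and hypotheses are those of Du and
Fan: exact arithmetic, a zero initial guess, no termination of the underlying
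process, a nondegenerate interval for the refinements, and a rank condition
for the second refinement.
\end{abstract}

\section{Introduction}
This paper concerns the iterative solution of
\begin{equation}\label{eq:sqd}
  \begin{bmatrix}\mb M&\A\\ \A^\top&-\mb N\end{bmatrix}
  \begin{bmatrix}\mb x\\ \mb y\end{bmatrix}
  =\begin{bmatrix}\mb b\\ \mb c\end{bmatrix},
\end{equation}
with symmetric positive definite $\mb M\in\R^{m\times m}$ and
$\mb N\in\R^{n\times n}$, and with nonzero $\A\in\R^{m\times n}$,
$\mb b\in\R^m$, and $\mb c\in\R^n$. Such a system is called symmetric
quasi-definite (SQD), and it always has a unique solution~\cite{vanderbei}.
The methods TriCG and TriMR of Montoison and Orban~\cite{montoison}
approximate this solution from subspaces built by the generalized
Saunders--Simon--Yip (SSY) process~\cite{ssy}.

Du and Fan~\cite{dufan} analyzed both methods in exact arithmetic, for a zero
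initial guess and before the process terminates. To describe their results,
take $\mb M$ and $\mb N$ to be identity matrices, write $\K$ for the
coefficient matrix, and let $\sigma_1\ge\dots\ge\sigma_r$ be the positive
singular values of $\A$. At iterations $2j$ and $2j+1$, the TriCG error norm
and the TriMR residual norm are at most an explicit constant times the $j$th
power of the conjugate gradient (CG) convergence factor of an interval. Any
of the following intervals may be used:
\begin{itemize}
\item $[\lambda_{\min}(\K^2),\lambda_{\max}(\K^2)]$;
\item $[1+\sigma_r^2,1+\sigma_1^2]$, if $\sigma_r<\sigma_1$;
\item $[1+\sigma_{r-1}^2,1+\sigma_1^2]$, if $0<\sigma_{r-1}<\sigma_1$ and a
rank condition holds.
\end{itemize}
Their proof, the only one we know, identifies the search spaces with block
Krylov spaces of $\K^2$ and reduces both methods to a best approximation
problem. It then builds a trial vector for each interval. For the two
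refinements, this vector includes a correction, depending on $j$, that makes
its error vanish along the discarded eigenvectors. Odd iterations are reached
through a further subspace argument.

We obtain the same bounds, under the same hypotheses, by working on the
orthogonal complement of the search space. For either method, the norm of
interest equals $\z^\top\eps_0$, where $\eps_0$ is the initial error and $\z$
is a transformed residual orthogonal to the search space. Orthogonality
alone forces $\z$ to have very small components along the discarded
eigenvectors, so no correction has to be designed to cancel them. The result
is one short estimate, Theorem~\ref{thm:basic}, and the three bounds are
substitutions into it. We need neither a Krylov description of the search
spaces nor a reduction of TriCG to TriMR, and the parity of the iteration
plays no role.

Several ingredients are borrowed. Our estimate is dual to the construction
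in~\cite{dufan}, from which we keep the use of Chebyshev polynomials of two
consecutive degrees, the bound on their ratio, and the identities behind
Lemma~\ref{lem:dual} and \eqref{eq:null}. All of these are reproved here.
Bounds on reduced intervals, obtained by normalizing the starting block
against selected eigenvectors, go back to O'Leary~\cite{oleary} for block CG
and to Saad~\cite{saad} for block Lanczos. The shifted skew-symmetric
structure used for TriCG also underlies the method of Concus and
Golub~\cite{concus} and Widlund~\cite{widlund}. Expressing the distance to a
subspace through a functional that annihilates it is
classical~\cite[Chapter~5]{luenberger}.

Section~\ref{sec:methods} recalls the two methods.
Section~\ref{sec:basic} proves the basic estimate, and
Section~\ref{sec:bounds} reads off the three bounds. General $\mb M$ and
$\mb N$ are treated in Section~\ref{sec:general}, and
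Section~\ref{sec:conclusion} closes the paper.

\emph{Notation.} We write $\norm{\cdot}$ for the Euclidean norm of a row or
column vector and for the spectral norm of a matrix. If $\mb S$ is symmetric
positive definite, then $\norm{\mb v}_{\mb S}=(\mb v^\top\mb S\mb v)^{1/2}$.
In particular, $\norm{\mb v}_{\K^2}=\norm{\K\mb v}$. A dagger marks the
Moore--Penrose pseudoinverse, and $T_\ell$ is the Chebyshev polynomial of the
first kind of degree $\ell$.

\section{The generalized SSY process, TriCG, and TriMR}\label{sec:methods}
Abbreviate \eqref{eq:sqd} to $\K\mb s=\mb f$, and put
$\mb H=\diag(\mb M,\mb N)$. As long as it has not terminated, the generalized
SSY process~\cite{montoison,ssy} produces $\mb M$-orthonormal vectors
$\mb u_1,\mb u_2,\dots$ and $\mb N$-orthonormal vectors
$\mb v_1,\mb v_2,\dots$ by the recurrences
\begin{equation}\label{eq:ssy}
\begin{aligned}
  \mb b&=\beta_1\mb M\mb u_1,&\qquad
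  \A\mb v_i&=\mb M(\gamma_i\mb u_{i-1}+\alpha_i\mb u_i+\beta_{i+1}\mb u_{i+1}),\\
  \mb c&=\gamma_1\mb N\mb v_1,&
  \A^\top\mb u_i&=\mb N(\beta_i\mb v_{i-1}+\alpha_i\mb v_i+\gamma_{i+1}\mb v_{i+1}),
\end{aligned}
\end{equation}
where $\mb u_0=\zero$ and $\mb v_0=\zero$. The search spaces are
$\W_0=\{\zero\}$ and
\[
  \W_k=\operatorname{span}\{\mb u_1,\dots,\mb u_k\}\times
       \operatorname{span}\{\mb v_1,\dots,\mb v_k\}\subseteq\R^{m+n}.
\]
Both methods start from $\mb s_0=\zero$ and choose $\mb s_k\in\W_k$. The
error and the residual are $\eps_k=\K^{-1}\mb f-\mb s_k$ and
$\mb r_k=\K\eps_k$. TriCG is defined by $\mb r_k^{\TCG}\perp\W_k$, and TriMR
by the minimality of $\norm{\mb r_k^{\TMR}}_{\mb H^{-1}}$.

As in~\cite{dufan}, arithmetic is exact, and any statement about iteration
$k$ presupposes that the process has produced $\mb u_k$ and $\mb v_k$.

\section{The basic estimate}\label{sec:basic}
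Until Section~\ref{sec:general}, let $\mb M=\I$ and $\mb N=\I$. Then
\[
  \K=\J+\K_0,\qquad
  \J=\begin{bmatrix}\I&\zero\\ \zero&-\I\end{bmatrix},\qquad
  \K_0=\begin{bmatrix}\zero&\A\\ \A^\top&\zero\end{bmatrix}.
\]
Since $\J\K_0=-\K_0\J$, the matrix $\K_0\J$ is skew-symmetric and
$\K^2=\I+\K_0^2$ commutes with $\J$. The spectrum of $\K^2$ lies in $[1,L]$,
where $L=1+\sigma_1^2$. About the nested search spaces we use only three
facts, which are immediate from \eqref{eq:ssy} and the definition of $\W_i$:
\begin{equation}\label{eq:spaces}
  \mb f\in\W_1,\qquad \J\W_i=\W_i,\qquad \K\W_i\subseteq\W_{i+1}.
\end{equation}

\subsection{A common representation of the two norms}
From now on, $E_k$ stands for either $\norm{\eps_k^{\TCG}}$ or
$\norm{\mb r_k^{\TMR}}$.

\begin{lemma}\label{lem:dual}
There is a vector $\z\perp\W_k$ with $\z^\top\eps_0=E_k$ and
$\norm{\K^{-1}\z}\le1$.
\end{lemma}

\begin{proof}
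If $E_k=0$, take $\z=\zero$. Otherwise take
\[
  \z=\K\mb r_k/E_k\quad\text{for TriMR},\qquad
  \z=\J\mb r_k/E_k\quad\text{for TriCG}.
\]
Then $\z\perp\W_k$, by the normal equations for TriMR, and by the Galerkin
condition and $\J\W_k=\W_k$ for TriCG. Hence $\z^\top\eps_0=\z^\top\eps_k$.
For TriMR both remaining claims are now evident. For TriCG they follow from
\[
  \mb r_k^\top\J\eps_k=\eps_k^\top(\I+\K_0\J)\eps_k=E_k^2,\qquad
  \norm{\K^{-1}\J\mb r_k}^2=\mb r_k^\top\J\K^{-2}\J\mb r_k
  =\mb r_k^\top\K^{-2}\mb r_k=E_k^2.\qedhere
\]
\end{proof}

In passing, the lemma gives
$E_k=\z^\top(\eps_0-\mb v)\le\norm{\mb f-\K\mb v}$ for every $\mb v\in\W_k$.
Thus $\norm{\eps_k^{\TCG}}\le\norm{\mb r_k^{\TMR}}$, which is
\cite[Theorem~4.1]{dufan}. We shall not need this comparison.

\subsection{An estimate from orthogonality}
Fix integers $p\ge0$, $j\ge1$, and $k\ge p+2j$. Fix also a vector
$\ts\in\W_p$, and set
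\begin{equation}\label{eq:start}
  \te=\eps_0-\ts,\qquad \tr=\K\te=\mb f-\K\ts\in\W_{p+1}.
\end{equation}
The main case is $p=0$ and $k=2j$, in which $\te=\eps_0$ and
$\tr=\mb r_0$. For $1\le\tau\le L$, let $\mathcal E_\tau$ be the span of the
eigenvectors of $\K^2$ with eigenvalues in $[\tau,L]$, and let
\[
  q(\tau)=\frac{\sqrt{L/\tau}-1}{\sqrt{L/\tau}+1}.
\]

\begin{theorem}\label{thm:basic}
Let $\tau=1+\sigma^2$ with $0\le\sigma<\sigma_1$, and put
$\rho=(\sigma_1+\sigma)/(\sigma_1-\sigma)$. Let $\K^2\X=\X\Lam$, where $\Lam$
is diagonal with diagonal entries in $[1,\tau]$. Suppose that a vector
$\mb g$ and the columns of a matrix $\G$ lie in $\mathcal E_\tau$, and that
\[
  \te=\mb g+\X\bm\xi,\qquad \range(\X+\G)\subseteq\W_{p+2}
\]
for some vector $\bm\xi$. Then
\[
  E_k\le2\bigl(\norm{\K\mb g}+\rho\,\norm{\K\G}\,\norm{\bm\xi}\bigr)\,q(\tau)^j.
\]
\end{theorem}

\begin{proof}
Let $\psi_\ell(t)=T_\ell\bigl((L+\tau-2t)/(L-\tau)\bigr)$. Then
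$|\psi_\ell|\le1$ on $[\tau,L]$. For $t\le\tau$, the usual formula for
$T_\ell$ reads $\psi_\ell=(\omega^\ell+\omega^{-\ell})/2$, where
$\omega(t)=(\sqrt{L-t}+\sqrt{\tau-t})^2/(L-\tau)\ge1$. The function $\omega$
is decreasing, with $\omega(0)=1/q(\tau)$ and $\omega(1)=\rho$. Therefore
\begin{equation}\label{eq:cheb}
  \psi_j(0)\ge\tfrac12\,q(\tau)^{-j},\qquad
  0<\psi_j\le\rho\,\psi_{j-1}\quad\text{on }[1,\tau].
\end{equation}
Take $\z$ from Lemma~\ref{lem:dual}. For $\mb w\in\mathcal E_\tau$ and
$\ell\ge0$,
\begin{equation}\label{eq:high}
  |\z^\top\psi_\ell(\K^2)\mb w|\le\norm{\K\psi_\ell(\K^2)\mb w}\le\norm{\K\mb w}.
\end{equation}

By \eqref{eq:spaces}, the columns of $\psi_{j-1}(\K^2)(\X+\G)$ lie in $\W_k$,
so they are orthogonal to $\z$. As $\Lam$ is diagonal, \eqref{eq:cheb} and
\eqref{eq:high} give
\begin{equation}\label{eq:low}
  \norm{\z^\top\X\psi_j(\Lam)}
  \le\rho\,\norm{\z^\top\X\psi_{j-1}(\Lam)}
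  =\rho\,\norm{\z^\top\psi_{j-1}(\K^2)\G}
  \le\rho\,\norm{\K\G}.
\end{equation}
The vector $\psi_j(\K^2)\te-\psi_j(0)\te$ also lies in $\W_k$, being a
polynomial in $\K^2$ of degree $j-1$ applied to $\K\tr\in\W_{p+2}$. Since
$\z^\top\te=\z^\top\eps_0=E_k$, we get
\[
  \psi_j(0)E_k=\z^\top\psi_j(\K^2)\te
  =\z^\top\psi_j(\K^2)\mb g+\z^\top\X\psi_j(\Lam)\bm\xi
  \le\norm{\K\mb g}+\rho\,\norm{\K\G}\,\norm{\bm\xi}.
\]
The first inequality in \eqref{eq:cheb} finishes the proof.
\end{proof}

\section{Convergence bounds for even and odd iterations}\label{sec:bounds}
We keep $p$, $j$, $k$, $\te$, and $\tr$ as in \eqref{eq:start}. For $p=0$ and
$k=2j$, the three theorems below are Theorems~5.1--5.3 of~\cite{dufan}. For
$p=1$ and $k=2j+1$, with $\ts$ the first TriCG or TriMR iterate or any other
vector of $\W_1$, they are the odd-iteration bounds of
\cite[Section~6]{dufan}.

\subsection{The CG-type bound and the first refinement}

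\begin{theorem}\label{thm:full}
With $\mu=\lambda_{\min}(\K^2)$, we have
$E_k\le2\norm{\te}_{\K^2}\,q(\mu)^j=2\norm{\tr}\,q(\mu)^j$.
\end{theorem}

\begin{proof}
If $\mu<L$, use Theorem~\ref{thm:basic} with $\tau=\mu$, $\mb g=\te$, and
$\X=\G=\zero$. If $\mu=L$, then $\te=\K\tr/L\in\W_k$, so $E_k=\z^\top\te=0$.
\end{proof}

Let $\mb P$ be the orthogonal projector onto
$\range(\K_0)=\range(\A)\times\range(\A^\top)$, and let
$\mb P^\perp=\I-\mb P$. From $\J\tr=\J\K\te=\te-\K_0\J\te$ we see that
\begin{equation}\label{eq:null}
  \mb P^\perp\J\tr=\mb P^\perp\te.
\end{equation}

\begin{theorem}\label{thm:null}
If $\sigma_r<\sigma_1$, then $E_k\le C\,q(1+\sigma_r^2)^j$, where
\[
  C=2\Bigl(\norm{\mb P\te}_{\K^2}
    +\frac{\sigma_1+\sigma_r}{\sigma_1-\sigma_r}\,\norm{\mb P\J\tr}_{\K^2}\Bigr).
\]
\end{theorem}

\begin{proof}
For $\sigma=\sigma_r$ we have $\mathcal E_\tau=\range(\K_0)$. Use
Theorem~\ref{thm:basic} with the single columns $\X=\mb P^\perp\te$ and
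$\G=\mb P\J\tr$, with $\Lam=\bm\xi=1$, and with $\mb g=\mb P\te$. By
\eqref{eq:null}, $\X+\G=\J\tr\in\W_{p+1}$.
\end{proof}

\subsection{The bound on a reduced spectral interval}
The last statement needs some notation from~\cite{dufan}. Let $r\ge3$, and
let $\widehat{\mb u}_i$ and $\widehat{\mb v}_i$ be orthonormal left and right
singular vectors of $\A$ for $\sigma_i$. Split $\tr$ into blocks
$\tr_b\in\R^m$ and $\tr_c\in\R^n$, and denote their orthogonal projections
onto $\Null(\A^\top)$ and $\Null(\A)$ by $\mb b_0$ and $\mb c_0$. Let
$\mb Z_0$ have at most two columns, forming an orthonormal basis of the range
of the block-diagonal matrix $\diag(\mb b_0,\mb c_0)$. Put
\begin{gather*}
  \D=\begin{bmatrix}\tr_b&\A\tr_c&\zero&\zero\\
                    \zero&\zero&-\tr_c&\A^\top\tr_b\end{bmatrix},\qquad
  \X_1=\begin{bmatrix}\mb Z_0&
       \begin{matrix}\widehat{\mb u}_r&\zero\\ \zero&\widehat{\mb v}_r\end{matrix}
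       \end{bmatrix},\\
  \X_2=\begin{bmatrix}\widehat{\mb u}_1&\zero&\cdots&\widehat{\mb u}_{r-1}&\zero\\
       \zero&\widehat{\mb v}_1&\cdots&\zero&\widehat{\mb v}_{r-1}\end{bmatrix},\qquad
  \Lam_2=\diag\bigl((1+\sigma_1^2)\I_2,\dots,(1+\sigma_{r-1}^2)\I_2\bigr).
\end{gather*}
The columns of $\X_1$ and $\X_2$ are eigenvectors of $\K^2$, and together
they form an orthonormal basis of $\range(\mb Z_0)\oplus\range(\K_0)$. Those
of $\X_1$ have eigenvalue $1$ or $1+\sigma_r^2$, while
$\K^2\X_2=\X_2\Lam_2$.

\begin{theorem}\label{thm:reduced}
If $\sigma_{r-1}<\sigma_1$ and $\mb R_1=\X_1^\top\D$ has full row rank, then
$E_k\le B\,q(1+\sigma_{r-1}^2)^j$, where
\[
  B=2\Bigl(\norm{\Lam_2^{1/2}\X_2^\top\te}
   +\frac{\sigma_1+\sigma_{r-1}}{\sigma_1-\sigma_{r-1}}\,
    \norm{\Lam_2^{1/2}\X_2^\top\D\mb R_1^\dagger}\,\norm{\X_1^\top\te}\Bigr).
\]
\end{theorem}

\begin{proof}
Up to sign, the columns of $\D$ are $\frac12(\I\pm\J)\tr$ and
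$\frac12(\I\pm\J)(\K-\J)\tr$, so they lie in $\W_{p+2}$ by
\eqref{eq:spaces}. The columns of $\mb P^\perp\D$ lie in $\range(\mb Z_0)$ by
inspection, and so does $\mb P^\perp\te$ by \eqref{eq:null}. Hence
$\X_1\X_1^\top+\X_2\X_2^\top$ leaves $\D$ and $\te$ unchanged. Use
Theorem~\ref{thm:basic} with $\sigma=\sigma_{r-1}$ and
\[
  \X=\X_1,\qquad \bm\xi=\X_1^\top\te,\qquad
  \mb g=\X_2\X_2^\top\te,\qquad \G=\X_2\X_2^\top\D\mb R_1^\dagger.
\]
Its hypotheses hold because $\mb R_1\mb R_1^\dagger=\I$ gives
$\X+\G=\D\mb R_1^\dagger$. The constant equals $B$ because
$\norm{\K\X_2\mb Y}=\norm{\Lam_2^{1/2}\mb Y}$ for every $\mb Y$.
\end{proof}

\section{Extension to general SQD linear systems}\label{sec:general}
For arbitrary positive definite $\mb M$ and $\mb N$, we rescale as in
\cite[Section~7]{dufan}. The system with matrix
$\overline{\K}=\mb H^{-1/2}\K\mb H^{-1/2}$ and right-hand side
$\mb H^{-1/2}\mb f$ has diagonal blocks $\I$ and $-\I$ and off-diagonal block
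$\overline{\A}=\mb M^{-1/2}\A\mb N^{-1/2}$. The vectors $\mb M^{1/2}\mb u_i$
and $\mb N^{1/2}\mb v_i$ satisfy \eqref{eq:ssy} for this system, so its
search spaces are $\mb H^{1/2}\W_k$. The vector $\mb H^{1/2}\mb s_k$ has
error $\mb H^{1/2}\eps_k$ and residual $\mb H^{-1/2}\mb r_k$. It therefore
satisfies the Galerkin or minimal residual condition of the rescaled system
whenever $\mb s_k$ satisfies that of the original one. Consequently,
Theorems~\ref{thm:full}--\ref{thm:reduced} hold with
\[
  E_k=\norm{\eps_k^{\TCG}}_{\mb H}\qquad\text{or}\qquad
  E_k=\norm{\mb r_k^{\TMR}}_{\mb H^{-1}},
\]
provided that their hypotheses and constants refer to $\overline{\K}$,
$\overline{\A}$, $\mb H^{1/2}\te$, and $\mb H^{-1/2}\tr$.

\section{Concluding remarks}\label{sec:conclusion}
The bounds of Du and Fan follow from the three relations \eqref{eq:spaces}
and two uses of the orthogonality of a single vector to the search space. The
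first use, \eqref{eq:low}, also explains the improved rates. Along a
discarded eigenvector with eigenvalue $\lambda<\tau$, the component of $\z$
is at most $\norm{\K\G}/\psi_{j-1}(\lambda)$, which decays geometrically in
$j$. The argument relies on exact orthogonality and does not cover finite
precision or inexact solves with $\mb M$ and $\mb N$.

\end{document}
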